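# The decay of boundary effects in maximum-likelihood image reconstruction with Poisson–Gaussian noise and a blur of finite range

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the transfer function of an instrument has zeros, an error made at the edge of the field of view can spread, as an undamped ripple, through the whole deconvolved image. We prove that noise and the non-negativity constraint together stop this propagation. The setting is the unpenalized maximum-likelihood (ML) problem for Poisson counts with independent Gaussian read-out noise, studied by Benvenuto *et al* in 2008. The pixel grid has any dimension, the expected counts are bounded and the blur has finite range.

For every finitely supported point spread function (PSF), the largest change that a treatment of the boundary can produce in a pixel of the ML solution decays exponentially with the distance from the edge. For periodic space-variant blurs, this happens almost surely if and only if the blur annihilates no non-zero vector of finite support. In deconvolution, outside a random boundary layer, the ML solution is unique and is Lipschitz stable in mean absolute error, with a random constant whose moments are bounded independently of the image size. There the expectation-maximization iterates approach it at a size-independent rate, and it can be approximated in nearly linear time. The constants depend on the flux. For a flat field of $B$ photons per pixel and a symmetric PSF whose transfer function has zeros, all simple, boundary effects reach a depth between $B^{1-o(1)}$ and $B^{3+o(1)}$ pixels.

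## 1. Introduction

A recorded image contains light from sources outside the field of view, and every deconvolution method must make some assumption about them. One may impose periodic, reflective [13] or anti-reflective [18] boundary conditions, or estimate the object on an enlarged domain [2, 4]. Benvenuto *et al* [3] adapted the last approach to the Poisson–Gaussian model of a CCD camera [20]. They warned that ripples created at the boundary can travel inwards and ruin the reconstruction. They also raised the question of the stability of the ML solutions, and expected a negative answer.

Experiments indicate that enlarging the domain removes the ripples from the interior [2, 4, 16]. We know of no theorem saying how far the influence of the boundary on the ML solution extends, or even that it vanishes at large distance. This paper addresses that question.

We first fix the model. Pixels are points $j\in\mathbb Z^d$, $|\cdot|$ is the maximum norm, and $Q_r(j)=\{k:|k-j|\le r\}$. Each datum $i$ is attached to a site of $\mathbb Z^d$. We allow up to $M$ data per site, so that multiple images are included; expressions such as $|i-j|$ and $i\in Q_r(j)$ refer to the site. The imaging matrix has no zero row and satisfies, for some $\kappa\ge1$ and some integer $m\ge1$,

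$$H_{ij}\in\{0\}\cup[1/\kappa,1],\qquad H_{ij}=0\ \text{ if }|i-j|>m,\qquad \sum_iH_{ij}=1. \tag{1}$$

We say that row $i$ *meets* a set of pixels if $H_{ij}>0$ for some $j$ in that set.

The data $y_i$ are independent. Each is the sum of a Poisson variable of mean at most $B$ and an independent $N(0,\sigma^2)$ variable, with $\sigma>0$. Nothing else is assumed about the object. The background used in the reconstruction satisfies $0\le b_i\le B$. Put

$$p(s;t)=\sum_{n\ge0}\frac{s^n}{n!}e^{-(n-t)^2/2\sigma^2},\qquad \varphi(s;t)=s-\ln p(s;t),\qquad C(s;t)=\partial_s\ln p(s;t). \tag{2}$$

For a finite field of view $S$, the ML problem is to minimize

$$J_S(x)=\sum_{i\in S}\varphi((Hx+b)_i;y_i),\qquad x\ge0. \tag{3}$$

We call $x\ge0$ a *local solution* in $\Lambda\subset\mathbb Z^d$ if it satisfies the Karush–Kuhn–Tucker (KKT) conditions there:

$$\lambda_j(x):=1-\sum_iH_{ij}\,C((Hx+b)_i;y_i)\ge0,\qquad x_j\lambda_j(x)=0\qquad(j\in\Lambda). \tag{4}$$

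Each treatment of the boundary mentioned above yields a local solution in the pixels farther than $2m$ from the edge. All of them are therefore controlled by the single quantity

$$\Omega_L(j)=\sup\{|x_j-x'_j|:\ x,x'\text{ are local solutions in }Q_L(j)\}, \tag{5}$$

which is non-increasing in the integer $L$. The values outside $Q_L(j)$ may even be chosen adversarially after seeing the data.

Our main result, theorem 1, is that $\Omega_L(j)$ decays exponentially whenever, for some non-decreasing function $\Gamma\ge1$,

$$\|f\|_\infty\le\Gamma(r)\|Hf\|_\infty\quad\text{for every } f\text{ supported in a cube of radius } r. \tag{6}$$

Every convolution with a finitely supported PSF satisfies (6), whatever the zeros of its transfer function.

The closest results we know are the following. Exponential decay of sensitivity has been proved for strongly convex network problems on expanders [17], and for graph-structured programs under uniform second-order and constraint qualification conditions [19]. In our problem the Hessian can be singular, and the absence of a uniform curvature bound is the main difficulty. Non-negativity is known to stabilize the recovery of suitably sparse objects [11] and to make ML solutions singular in the continuum [15]; we assume no sparsity. Finally, Bolthausen, Cipriani and Kurt [5], following a suggestion of Maz'ya, proved exponential decay for the randomly pinned bilaplacian by combining random cut-off functions with percolation. We borrow that strategy. Their control of a function from its pinned sites comes from summing derivatives along paths, which is not available for a general blur. We replace it by a dimension count (lemma 4).

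Section 2 derives the basic properties of local solutions. Section 3 proves the decay theorem and a converse. Section 4 applies the results to deconvolution, obtaining stability, convergence rates and bounds on the depth of the boundary layer. Section 5 discusses the limits of the analysis. The high-flux estimates are proved in the appendix.

Unless stated otherwise, $c$ and $A$ are positive constants that depend only on $d,m,M,\kappa,\sigma,B,\Gamma$ and may change from line to line.

## 2. The local solutions of the ML problem

Primes on $\varphi$ denote derivatives in $s$. Lemma 2 of [3] states that $\varphi''(s;t)>0$ for $s>0$. We need a quantitative version; related estimates appear in [6].

**Lemma 1.** *For $s\ge0$ and $t\in\mathbb R$, with $C=C(s;t)$ and constants depending only on $\sigma$,*

$$|\sigma^2\ln C+sC-t|\le\tfrac12, \tag{7}$$

$$\frac{cC^2}{1+sC}\le\varphi''=-\partial_sC\le\frac{2C^2}{1+sC},\qquad 0\le\partial_tC\le\min\Big(\frac C{\sigma^2},\frac As\Big). \tag{8}$$

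**Proof.** By continuity we may take $s>0$. Let $\nu$ be a random integer whose law is proportional to the terms of the series (2). Its mean is $\mu(t)=sC$; call its variance $V$. Since $\partial_sp(s;t)=p(s;t-1)$,

$$C=\mathbb E_t\,e^{(t-\nu-1/2)/\sigma^2},\qquad C^{-1}=\mathbb E_{t-1}\,e^{-(t-\nu-1/2)/\sigma^2},\qquad \mathbb E_t\,\nu(\nu-1)=\mu(t)\mu(t-1).$$

The last identity and $V\ge0$ give $\mu(t-1)\ge\mu(t)-1$. Jensen's inequality applied to the first two then gives (7).

Differentiation gives $\varphi''=(\mu-V)/s^2$, so that $V<\mu$, and $\partial_tC=V/(\sigma^2s)$. The ratio of consecutive probabilities of $\nu$ is multiplied at each step by a factor smaller than $e^{-1/\sigma^2}$. A value at distance $k$ from the mode therefore has probability at most $e^{-k(k-1)/2\sigma^2}$, and $V\le A$. This proves the bounds on $\partial_tC$.

Finally,

$$\varphi''/C^2=(\mu-V)/\mu^2=1-\mu(t-1)/\mu(t).$$

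This quantity is at most $\min(1,1/\mu)$, and it is at least $1/(2\mu)$ when $\mu\ge2A$. It is a positive continuous function of the single parameter $se^{t/\sigma^2}$, with limit $1-e^{-1/\sigma^2}$ at zero. Since $\mu\to\infty$ with this parameter, it is bounded below when $\mu\le2A$. □

Define

$$X_j=2\kappa\Big(1+\sigma^2+\max_{|i-j|\le m}|y_i|\Big),\qquad G_i=\max_{0\le s\le(HX)_i+B}\frac1{\varphi''(s;y_i)}. \tag{9}$$

The variable $G_i$ depends on the data within distance $2m$ of $i$. By (7), either $sC\ge1$ or $C\ge e^{(t-3/2)/\sigma^2}$. Hence $1/\varphi''\le A(1+s)^2e^{2|t|/\sigma^2}$. The data have uniformly bounded exponential moments of every order, so every moment of $X_j$ and $G_i$ is uniformly bounded.

Call a pixel $j$ *dark* if $y_i\le0$ whenever $|i-j|\le m$, and let $D$ be the set of dark pixels. Since $\mathbb P(y_i\le0)\ge e^{-B}/2$, each pixel is dark with probability at least a constant $\pi_0>0$.

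**Lemma 2.** *Let $x\ge0$ and $C_i=C((Hx+b)_i;y_i)$.*

*(i) If $j\in D$, then $\lambda_j(x)\ge1-e^{-1/2\sigma^2}$.*

*(ii) If $x_j\ge X_j$, then $C_i\le1/2$ in all rows meeting $j$. This remains true, with the same $X_j$, if each datum is changed by at most $1/2$.*

*(iii) If $\lambda_j(x)\ge0$, then $C_i\le\kappa$ in all rows meeting $j$.*

**Proof.** For (i), use $C(s;t)\le C(0;t)=e^{(t-1/2)/\sigma^2}$. In (ii), $s=(Hx+b)_i\ge2(1+\sigma^2+|y_i|)$. If $C_i>1/2$, then $\sigma^2\ln C_i+sC_i>1+|y_i|$, contrary to (7). Part (iii) follows from (1) and (4). □

Thus a local solution in $\Lambda$ is at most $X$ on $\Lambda$ and vanishes on $D\cap\Lambda$. Part (ii) also reduces the minimization of $J_S$ to a compact box. Minimizers therefore exist, and so do local solutions in every cube.

The next lemma is an energy inequality of Caccioppoli type.

**Lemma 3.** *Let $x,x'$ be local solutions in $\Lambda$ and $v=x-x'$. Let $a_i$ be the mean of $\varphi''(\cdot\,;y_i)$ between $(Hx+b)_i$ and $(Hx'+b)_i$. Let $\chi$ be a finitely supported function such that all pixels within $2m$ of its support lie in $\Lambda$, and put $\delta_k=\max_{|l-k|\le2m}|\chi_l-\chi_k|$. Then*

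$$\sum_k\chi_k^2\lambda_k(x)|v_k|+\sum_ia_i\,(H(\chi v))_i^2\le(2m+1)^d\,\bar a\sum_k\delta_k^2v_k^2, \tag{10}$$

*where $\bar a$ is the maximum of $a_i$ over the rows meeting the support of $\chi$. In these rows, $1/G_i\le a_i\le2\kappa^2$.*

**Proof.** On $\Lambda$, conditions (4) give $v_k(\lambda_k(x)-\lambda_k(x'))\le-\lambda_k(x)|v_k|$. Also $\lambda(x)-\lambda(x')=H^T(a\,Hv)$. Multiply the inequality by $\chi_k^2$, sum over $k$, and use the standard localization identity

$$(Hv)_i(H(\chi^2v))_i=(H(\chi v))_i^2+\tfrac12\sum_{k,l}H_{ik}H_{il}v_kv_l(\chi_k-\chi_l)^2.$$

Inequality (10) follows from $2|v_kv_l|\le v_k^2+v_l^2$ and (1). The bounds on $a_i$ follow from lemmas 1 and 2. □

## 3. The decay of boundary effects

Inequality (10) controls a blurred difference. To control the difference itself, we show that its values on the dark pixels, however rare these are, supply what the blur removes. Condition (6) is assumed up to the end of the proof of theorem 1. For $f:\mathbb Z^d\to\mathbb R$ put

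$$[f]_{j,r}=\max\Big\{\max_{i\in Q_r(j)}|(Hf)_i|,\ \max_{k\in D\cap Q_r(j)}|f_k|\Big\},$$

where an empty maximum is zero.

**Lemma 4.** *There are deterministic numbers $\Theta(r)$ such that, for each $j$ and $r$, with probability at least $1-Ae^{-cr}$,*

$$|f_j|\le\Theta(r)[f]_{j,r}\quad\text{for all }f. \tag{11}$$

**Proof.** We may take $r\ge4m$. For $0\le n\le n_0=\lfloor r/4m\rfloor-1$, consider the cubes and their outer shells

$$Q^n=Q_{r-4mn}(j),\qquad T_n=Q^n\setminus Q_{r-4mn-2m}(j).$$

Different shells are more than $2m$ apart, so the sets $D\cap T_n$ are independent. Define $[f]_n$ like $[f]_{j,r}$, but using only the dark pixels in $T_0\cup\dots\cup T_{n-1}$.

A row that meets $Q^n\setminus T_n$ meets no pixel outside $Q^n$. Applying (6) to the restriction of $f$ to $Q^n\setminus T_n$, we obtain

$$\max_{Q^n}|f|\le A\Gamma(r)\Big(\max_{T_n}|f|+[f]_0\Big). \tag{12}$$

We construct sets $I_n\subset T_n$, depending only on $D\cap(T_0\cup\dots\cup T_{n-1})$, and deterministic numbers $\Theta_n$, such that

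$$\max_{Q^n}|f|\le\Theta_n\Big(\max_{I_n}|f|+[f]_n\Big)\quad\text{for all }f. \tag{13}$$

By (12) we can take $I_0=T_0$. Given $I_n$, let $I=I_n\setminus D$. For $l\in T_{n+1}$, inequality (13) gives

$$|f_l|\le\Theta_n\max_I|f|+2\Theta_n[f]_{n+1}.$$

By the Hahn–Banach theorem, a linear functional dominated by a sum of two seminorms is a sum of two functionals, each dominated by one of them. Hence

$$f_l=\langle w_l,f|_I\rangle+e_l(f),\qquad w_l\in\mathbb R^I,\qquad|e_l(f)|\le2\Theta_n[f]_{n+1}.$$

Among the vectors $w_l$, choose a basis of their span of maximal volume, and let $I_{n+1}$ be its index set. By Cramer's rule, every $w_l$ is a combination of the basis vectors with coefficients in $[-1,1]$. With $q=(2r+1)^d$, this gives

$$\max_{T_{n+1}}|f|\le q\max_{I_{n+1}}|f|+2(q+1)\Theta_n[f]_{n+1}.$$

Together with (12), this proves (13) for $n+1$.

By construction, $\operatorname{card}I_{n+1}\le\operatorname{card}(I_n\setminus D)$. Since $I_n$ is independent of $D\cap T_n$,

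$$\mathbb E\operatorname{card}I_{n+1}\le(1-\pi_0)\,\mathbb E\operatorname{card}I_n.$$

Thus $I_{n_0}$ is empty with probability at least $1-q(1-\pi_0)^{n_0}$, and then (13) implies (11). □

The size of $\Theta(r)$ will not matter, because we use (11) at one fixed scale $\ell\ge2m$. Call a pixel $k$ *good* if (11) holds at $k$ with $r=\ell$, and $|y_i|\le\ell$ on $Q_{2\ell}(k)$.

A *chain* is a sequence of pixels with steps of length at most $2m$. Its cost is the number of steps having two good endpoints. Let $\varrho_j(k)$ be the least cost of a chain from $j$ to $k$. If $|k-l|\le2m$, then

$$|\varrho_j(k)-\varrho_j(l)|\le1,\quad\text{and}\quad\varrho_j(k)=\varrho_j(l)\text{ unless both }k\text{ and }l\text{ are good}. \tag{14}$$

**Lemma 5.** *There are $\ell$ and $c_0>0$ such that, for each $j$ and $r$, with probability at least $1-Ae^{-cr}$ we have $\varrho_j\ge c_0r$ outside $Q_r(j)$.*

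**Proof.** We use a Peierls argument. Partition $\mathbb Z^d$ into blocks of side $\ell$. Call a block clean if all pixels within $2m$ of it are good. By lemma 4 and the tails of the data, a block fails to be clean with probability at most $q_\ell$, where $q_\ell\to0$ as $\ell\to\infty$. Cleanliness depends on the data within $3\ell$ of the block. It is therefore independent for distinct blocks whose indices are congruent modulo 8.

Let $r\ge\ell$ and $n=\lfloor r/\ell\rfloor$. After loops are erased, the blocks entered by a chain from $j$ to the outside of $Q_r(j)$ contain a self-avoiding path of $n$ adjacent blocks, starting next to the block of $j$. Each entry into a clean block costs one unit. The probability that some such path has at least $n/2$ unclean blocks is at most

$$3^{dn}\,2^n\,q_\ell^{\,n/(2\cdot8^d)}.$$

This is at most $e^{-n}$ if $\ell$ is large. We may take $c_0=1/(4\ell)$. □

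From now on $\ell$ is fixed and is absorbed in the constants.

**Lemma 6.** *There are random radii $r_j$, with $\mathbb P(r_j>r)\le Ae^{-cr}$, such that*

$$|f_j|\le A\Gamma(r_j)[f]_{j,r_j}\quad\text{for all }f. \tag{15}$$

**Proof.** Let $Z=\{k:\varrho_j(k)=0\}$ and $r_j=\ell+\max_{k\in Z}|k-j|$. Lemma 5 gives the tail bound. Let $g$ equal $f$ on $Z$ and zero elsewhere.

In a row meeting only pixels of $Z$, $(Hg)_i=(Hf)_i$. In a row not meeting $Z$, $(Hg)_i=0$. If a row meets both $Z$ and its complement, then by (14) all the pixels of $Z$ that it meets are good, so (11) applies at each of them. Hence $\|Hg\|_\infty\le A[f]_{j,r_j}$, and (6) applied to $g$ gives (15). □

**Theorem 1.** *Under the noise model of section 1, assume (1) and (6). There are $c>0$ and almost surely finite random variables $W_j$ such that*

$$\Omega_L(j)\le W_je^{-cL}\quad\text{for all }j\text{ and }L. \tag{16}$$

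*Almost surely there is exactly one local solution $x^\infty$ in the whole of $\mathbb Z^d$, and every local solution in $Q_L(j)$ differs from it at $j$ by at most $W_je^{-cL}$. If $\Gamma$ grows at most exponentially, then also $\mathbb E\,\Omega_L(j)\le Ae^{-cL}$.*

**Proof.** Let $\alpha\in(0,1]$ be a constant, chosen below, and put $\epsilon_L=e^{-\alpha c_0L/2}$. Let $L_j\ge4m$ be the least integer such that, for all $L\ge L_j$, we have $\epsilon_L\le1/2$ and $\varrho_j\ge c_0L/2$ outside $Q_{L/2}(j)$. By lemma 5, $L_j$ has an exponential tail.

For $L\ge L_j$, let $v$ be the difference of two local solutions in $Q_L(j)$. We use a weight of Agmon type:

$$\chi=(e^{-\alpha\varrho_j}-\epsilon_L)_+,\qquad f=\chi v,\qquad\mathcal E=\sum_i(Hf)_i^2/G_i.$$

The function $\chi$ is supported in $Q_{L/2}(j)$, and $f$ vanishes on $D$. If $k$ is good, then $X_k\le A$ and $G_i\le A$ on $Q_\ell(k)$. Squaring (11) and summing therefore gives

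$$\sum_{k\text{ good}}f_k^2\le A\mathcal E. \tag{17}$$

By (14), $\delta_k=0$ unless $k$ is good, and always $\delta_k\le2\alpha e^{-\alpha\varrho_j(k)}\le2\alpha(\chi_k+\epsilon_L)$. Lemma 3 and (17) yield

$$\mathcal E\le A\alpha^2\sum_{k\in Q_L(j)\text{ good}}(f_k^2+\epsilon_L^2X_k^2)\le A_1\alpha^2(\mathcal E+L^d\epsilon_L^2),$$

where $A_1$ does not depend on $\alpha$. Choose $\alpha$ with $A_1\alpha^2\le1/2$. Then $\mathcal E\le Ae^{-2cL}$. Since $\chi_j\ge1/2$, lemma 6 gives

$$|v_j|\le2|f_j|\le W'_je^{-cL},\qquad W_j'=A\Gamma(r_j)\max_{i\in Q_{r_j}(j)}G_i^{1/2}.$$

For $L<L_j$ we use $\Omega_L(j)\le X_j$. This proves (16) with $W_j=W'_j+X_je^{cL_j}$.

Local solutions in expanding cubes are eventually bounded by $X$ at each pixel. A subsequence therefore converges pointwise, and its limit satisfies (4) everywhere. Uniqueness follows from (16).

If $\Gamma$ grows at most exponentially, the tail and moment bounds above give $\mathbb EW_j^\theta\le A$ for some $\theta\in(0,1]$. The last assertion then follows, with a smaller $c$, from

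$$\Omega_L(j)\le X_j^{1-\theta/2}(W_je^{-cL})^{\theta/2}$$

and the Cauchy–Schwarz inequality. □

We now prove a converse.

**Proposition 1.** *Assume (1). If $Hf=0$ for a finitely supported $f$ with $f_j\ne0$, then $\inf_L\Omega_L(j)>0$ with positive probability.*

**Proof.** Let $F$ be the support of $f$. Let $Q$ be a cube containing all pixels within $2m$ of $F$, let $T$ consist of the pixels outside $Q$ within $2m$ of it, and let $S$ consist of the data within $3m$ of $Q$. Consider the minimization of $J_S$ over vectors $x\ge0$ supported in $Q$.

Let $x^\circ$ be the indicator of $F$. In the rows meeting $F$, choose $y_i^\circ$ with $C((Hx^\circ+b)_i;y_i^\circ)=1$, which is possible by (7). Put $y_i^\circ=-1$ in the other rows of $S$. Then $x^\circ$ satisfies the KKT conditions for the data $y^\circ$.

By strict convexity, all minimizers share the same image $s(y)=Hx$, and by compactness $s(y)$ is continuous. By Hoffman's bound [9], the distance from $x^\circ$ to the polyhedron of minimizers is at most a constant times $\|Hx^\circ-s(y)\|$. For $y$ near $y^\circ$, there is thus a minimizer $x$ exceeding $1/2$ on $F$. The vector $x+f/(2\|f\|_\infty)$ is another one.

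Such data occur with positive probability and make $T$ dark. No row meets both $Q$ and the complement of $Q\cup T$. So in any local solution in a cube containing $Q\cup T$, we can replace the values on $Q$ by those of either minimizer without violating (4). □

If $H$ is invariant under a full-rank lattice of translations, there are only finitely many inequivalent cubes of each radius. Condition (6) then says exactly that $H$ has no non-zero null vector of finite support. *For such matrices, this condition is therefore necessary and sufficient for almost sure decay of boundary effects, and the decay is always exponential.*

**Remark.** Non-negativity, randomness and read-out noise are all needed. Let $b=0$, and let $H$ be a convolution whose transfer function vanishes at $\omega$.

- Without non-negativity, any multiple of $\cos(\omega\cdot j)$ can be added to a solution.
- For constant data $y_i=t>1/2$, choose $s$ with $C(s;t)=1$. Both $s$ and $s(1+\cos(\omega\cdot j))$ are solutions on all of $\mathbb Z^d$.
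- For pure Poisson noise, take $d=1$, $(Hx)_i=(x_i+x_{i-1})/2$ and $(y_0,y_1,y_2)=(0,1,0)$. The likelihood depends on $x_0,x_1$ only through their sum, and every division of one unit of flux between them is optimal.

## 4. Application to image deconvolution

Write $\hat K(\omega)=\sum_jK_je^{-\mathrm i\omega\cdot j}$ for the transfer function of a PSF $K$.

**Lemma 7.** *Assume (1). If one of the images is formed by convolution with a non-zero PSF $K$, then (6) holds with a polynomial $\Gamma$. If one of them is formed by a space-variant PSF of fixed support $U\neq\emptyset$, meaning that $H_{ij}>0$ exactly when $i-j\in U$, then (6) holds with an exponential $\Gamma$.*

**Proof.** The normalized measure of $\{|\hat K|\le\varepsilon\}$ is at most $A\varepsilon^\gamma$ for some $\gamma>0$. In one variable this follows by factoring the polynomial. In several variables it follows by induction, applied to a non-zero coefficient.

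If $f$ is supported on $q$ pixels, then $|\hat f|^2\le q\|f\|_2^2$. Choosing $Aq\varepsilon^\gamma=1/2$, Parseval's identity gives $\|K*f\|_2^2\ge\varepsilon^2\|f\|_2^2/2$. This proves the first claim.

For the second, take an integer linear form $\xi$ with a unique maximum on $U$, attained at $u$. Row $k+u$ gives

$$|f_k|\le\kappa\|Hf\|_\infty+A\max_{\xi(l)>\xi(k)}|f_l|.$$

Iterate over the at most $A(r+1)$ values that $\xi$ takes on the cube. □

### 4.1. Stability of the solutions

Let the field of view $S$ consist of $N$ sites with all their data. As in [3, 4], put $h_j=\sum_{i\in S}H_{ij}$ and reconstruct on the enlarged domain $R=\{j:h_j>0\}$. Define the interior of the field, and the mean absolute error on it, by

$$S^\circ=\{j:Q_{r_j+m}(j)\subset S\},\qquad\|v\|_*=\frac1N\sum_{j\in S^\circ}|v_j|.$$

A pixel at distance $r$ from the complement of $S$ lies in $S^\circ$ with probability at least $1-Ae^{-cr}$.

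**Theorem 2.** *In the setting of theorem 1, let $\Gamma$ be a polynomial. There is a random variable $W$, each of whose moments is bounded independently of $S$, such that every minimizer $x^*$ of $J_S$ has the following properties.*

*(i) For every $x\ge0$, with $\Delta=(J_S(x)-J_S(x^*))/N$,*

$$\|x-x^*\|_*\le W\sqrt\Delta+2\Delta.$$

*In particular, all minimizers agree on $S^\circ$.*

*(ii) If $\|y'-y\|_\infty\le1/2$ and $x'$ is a minimizer for the data $y'$, then*

$$\|x'-x^*\|_*\le W\|y'-y\|_\infty.$$

**Proof.** Let $D'=\{k\in D:h_k=1\}$, and put

$$\mathcal Q(v)=\sum_{i\in S}\frac{(Hv)_i^2}{G_i}+\sum_{k\in D'}\frac{v_k^2}{X_k},\qquad U_k=\sum_j\Gamma(r_j)\mathbf 1\{r_j\ge|k-j|\}.$$

By lemma 6 and Minkowski's inequality, all moments of $U_k$ are uniformly bounded. Summing (15) over $S^\circ$ gives

$$N\|v\|_*\le A\sum_{i\in S}U_i|(Hv)_i|+A\sum_{k\in D'}U_k|v_k|.$$

By the Cauchy–Schwarz inequality,

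$$\|v\|_*\le W_1\sqrt{\mathcal Q(v)/N},\qquad W_1^2=\frac AN\Big(\sum_{i\in S}U_i^2G_i+\sum_{k\in R}U_k^2X_k\Big). \tag{18}$$

The moments of $W_1$ are bounded independently of $S$.

(i) Let $\bar x=\min(x,X)$. By lemma 2(ii), $\partial_jJ_S\ge h_j/2$ whenever $x_j\ge X_j$. Hence $J_S(\bar x)\le J_S(x)$ and $\|x-\bar x\|_*\le2\Delta$. For $v=\bar x-x^*$, Taylor's formula, the KKT conditions and lemma 2(i) give

$$N\Delta\ge\langle\nabla J_S(x^*),\bar x\rangle+\tfrac12\sum_{i\in S}(Hv)_i^2/G_i\ge c\,\mathcal Q(v).$$

Now apply (18).

(ii) By lemma 2(ii), $x'\le X$. Let $v=x'-x^*$, $s'=Hx'+b$ and $e_i=C(s_i';y_i)-C(s_i';y_i')$. The KKT conditions give $C(s_i';y_i')\le\kappa$, so (8) implies $|e_i|\le A|y_i'-y_i|$. Pairing the difference of the two gradients with $v$, we find

$$\sum_{i\in S}\big(a_i(Hv)_i+e_i\big)(Hv)_i\le-\langle\nabla J_S(x^*),x'\rangle\le-c\sum_{k\in D'}|v_k|,$$

where $a_i\ge1/G_i$ is the mean curvature, as in lemma 3. Young's inequality gives $\mathcal Q(v)\le A\|y'-y\|_\infty^2\sum_{i\in S}G_i$, and (18) completes the proof. □

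### 4.2. Computation of the solutions

The expectation-maximization (EM) algorithm of [10, 20], with the boundary correction of [3], is

$$x^{(k+1)}=\frac{x^{(k)}}h\,H_S^T\,C(H_Sx^{(k)}+b;y), \tag{19}$$

where $H_S$ consists of the rows in $S$ and operations on vectors are componentwise.

For pure Poisson data, the inequality (20) below goes back to Csiszár and Tusnády [8]; see [7, 22] for the resulting rates in objective value. Our derivation uses the tangent-plane argument behind entropic independence [1]. Theorem 2 converts it into a rate for the image itself.

**Proposition 2.** *Under the assumptions of theorem 2, the iterates (19) with $x^{(0)}=1$ converge to a minimizer $x^*$. For $k\ge1$, $\mathbb E\|x^{(k)}-x^*\|_*\le A/\sqrt k$, with $A$ independent of $S$.*

**Proof.** Up to a constant, $J_S(x)=\langle h,x\rangle-\ln P(x)$, where $P$ is a log-concave power series with non-negative coefficients. The successor $x^+$ of $x>0$ satisfies $hx^+=x\nabla\ln P(x)$.

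Let $x^*$ be any minimizer and $z=xx^*/x^+$. Apply Jensen's inequality to the terms of the series at $x^*$, using $hx^*=x^*\nabla\ln P(x^*)$, and apply concavity at $x$. This gives

$$\ln P(x^*)+\sum_jh_jx_j^*\ln\frac{x_j}{x_j^+}\le\ln P(z)\le\ln P(x)+\langle h,x^*-x^+\rangle.$$

With $\mathcal K(x)=\sum_jh_j\big(x_j^*\ln(x_j^*/x_j)+x_j-x_j^*\big)$, this reads

$$J_S(x)-J_S(x^*)\le\mathcal K(x)-\mathcal K(x^+). \tag{20}$$

An EM step does not increase $J_S$, so

$$J_S(x^{(k)})-J_S(x^*)\le\frac{\mathcal K(x^{(0)})}k\le\frac1k\sum_{j\in R}(1+X_j^2).$$

Theorem 2(i) now gives the rate. By (20) the iterates are bounded, and every cluster point is a minimizer. Taking $x^*$ to be a cluster point, the non-increasing sequence $\mathcal K(x^{(k)})$ tends to zero, which proves convergence. □

High accuracy can be reached by solving small, independent problems.

**Proposition 3.** *Under the assumptions of theorem 2, let $0<\varepsilon\le1/2$. With probability at least $1-\varepsilon$, the values of $x^\infty$ at $N$ given pixels can be computed to within $\varepsilon$ from the data within distance $A\ln(N/\varepsilon)$ of them. The cost is $N$ times a polynomial in $\ln(N/\varepsilon)$, counting arithmetic operations and evaluations of $\varphi$ and $C$.*

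**Proof.** For each pixel $j$, take $S=Q_{L+m}(j)$ with $L=\lceil A\ln(N/\varepsilon)\rceil$. Except with probability $\varepsilon/N$, we have $\Omega_L(j)\le\varepsilon/2$ and $j\in S^\circ$, while $W$ and $\max_RX$ are bounded by a power of $N/\varepsilon$.

By theorem 2(i), it is then enough to minimize $J_S$ on the box $0\le x\le X$ to within a power of $\varepsilon/N$. Since $0\le\varphi(s;t)\le s+t^2/2\sigma^2$, the range of $J_S$ on the box is polynomially bounded. The cost of the ellipsoid method is polynomial in the dimension and in the logarithm of the ratio of range to accuracy [12]. The dimension is $O(L^d)$. □

### 4.3. The depth of the boundary layer

Dark pixels are exponentially rare in a bright image, so the proof of theorem 1 gives very poor constants for large $B$. The next result shows that, for a natural class of blurs, the decay nevertheless sets in at a distance polynomial in $B$. It is proved in the appendix.

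**Theorem 3.** *Let $H$ be the convolution with a single finitely supported PSF satisfying $K_{-j}=K_j$. Assume that $\hat K$ has zeros and that $\nabla\hat K\ne0$ at each of them. Let $b=0$ and $\mathbb Ey_i=B$ for all $i$, and fix $\sigma>0$ and $0<\eta<1$. Then, with probability tending to one as $B\to\infty$,*

$$\Omega_L(0)\ge B\quad\text{for }L\le B^{1-\eta},\qquad\qquad\Omega_L(0)\le\exp(-B^{\eta/4})\quad\text{for }L\ge B^{3+\eta}.$$

Examples are uniform motion blur along an axis over an odd number of pixels greater than one, and the five-point average in the plane.

## 5. Concluding remarks

For a finitely supported PSF and bounded expected counts, noisy data define a single ML image on the infinite grid. Every treatment of the boundary, and every division of the field into overlapping tiles, reproduces that image with an error exponentially small in the distance from the nearest edge. The zeros that noise creates in the solution are the cause of this locality.

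Theorem 2 gives a positive answer to the stability question of [3] in a specific sense: at fixed pixel size, PSF, read-out noise and flux bound, the conditioning in the interior does not deteriorate as the field grows. It does not say that the ML image is close to the true object. The checkerboard effect remains, and so does the need for regularization.

Two questions are left open. We have not closed the gap between the exponents 1 and 3 in theorem 3. Also, the proofs use the finite range of $H$. They cover a truncated PSF, with constants depending on the truncation, but not an exactly band-limited one.

## Appendix

This appendix proves theorem 3. Here constants depend on $K$, $\sigma$ and $\eta$, but not on $B$, and cubes are centred at the origin. By monotonicity we may take $L=\lfloor B^{1-\eta}\rfloor$ or $L=\lceil B^{3+\eta}\rceil$.

### A.1. A Gaussian representation of the data

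Let $F$ and $\psi$ be the distribution function and density of $y_i$. Since $\psi(t)\propto p(B;t)$, we have $\psi(t-1)/\psi(t)=C(B;t)$. By lemma 1, this ratio increases with $t$, and it equals $1+u/\sqrt B+O(1/B)$ at $t=B+u\sqrt B$ for bounded $u$.

The median lies within $2\sqrt B$ of $B$. For $t$ above the median, consecutive terms of $\sum_{k\ge0}\psi(t+k)$ therefore have ratio at most $1+A/\sqrt B$, and at most $1-c/\sqrt B$ once $k\ge3\sqrt B$. The sum is thus at most $A\sqrt B\psi(t)$. The same argument applies to $\sum_{k\ge0}\psi(t-k)$ below the median. Since $\ln\psi(t)+t^2/2\sigma^2$ is convex, $\psi\le A(\psi(t)+\psi(t+1))$ on $[t,t+1]$. Hence

$$\min(F,1-F)\le A\sqrt B\,\psi.$$

Let $\Phi$ be the standard normal distribution function and $\Psi=F^{-1}\circ\Phi$. From $\Phi'(g)\le A(1+|g|)\min(\Phi(g),1-\Phi(g))$ we obtain $\Psi'(g)\le A(1+|g|)\sqrt B$.

Write $y_i=\Psi(g_i)$ with independent standard normal $g_i$, and clip each $g_i$ to $[-\ln B,\ln B]$. With probability tending to one, this changes no datum in $Q_{L+m}$. We may therefore work with the clipped data. They are independent and identically distributed, their mean is $B+o(1)$, and their variance is of order $B$. They lie within $B^{1/2+o(1)}$ of $B$ and are $B^{1/2+o(1)}$-Lipschitz functions of the $g_i$.

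Let $\tilde y_i$ solve $C(\tilde y_i;y_i)=1$. By (7), $|\tilde y_i-y_i|\le1/2$. Put $\beta=\mathbb E\tilde y_i=B+O(1)$.

### A.2. The lower bound

There is a real sequence $E$ such that

$$K*E=\delta_0,\qquad\sum_{|j|\le r}E_j^2\le Ar\quad(r\ge1). \tag{A.1}$$

This is a lattice form of the Agmon–Hörmander estimate. To prove it, use a partition of unity to split $1/\hat K$ into a smooth term and finitely many singular terms. After renaming coordinates, each singular term has the form $u(\omega)/(\omega_1-a(\omega_2,\dots,\omega_d))$ with $u$ and $a$ smooth. Interpret it as a principal value in $\omega_1$. Its Fourier coefficients in $\omega_1$ are uniformly bounded, so Parseval's identity in the other variables bounds the sum of squares on each hyperplane $j_1=\text{const}$. Adding the terms and taking real parts gives (A.1).

On $Q_{L+2m}$ define

$$x=\beta+E*\big((\tilde y-\beta)\mathbf 1_{Q_{L+m}}\big).$$

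Then $Hx=\tilde y$ on $Q_{L+m}$, so the gradient vanishes on $Q_L$. By (A.1) and Hoeffding's inequality, with probability tending to one,

$$|x-\beta|\le(BL)^{1/2}B^{o(1)}\le B/4\quad\text{on }Q_{L+2m}.$$

If $\hat K(\omega)=0$, the vectors $x_j\pm(B/2)\cos(\omega\cdot j)$, extended by zero outside $Q_{L+2m}$, are then local solutions in $Q_L$. They differ by $B$ at the origin.

### A.3. The upper bound

Regard $Q_L$ as a torus with $N=(2L+1)^d$ pixels, and let $x$ minimize the periodic problem. Put $s=Hx$, $\rho=1-C(s;y)$ and $\lambda=H^T\rho$. These three vectors do not depend on the choice of minimizer, and $0\le\lambda\le1$. We show that the multiplier $\lambda$ can play the role of the dark pixels. Unmarked norms are Euclidean or spectral.

By lemma 2 and (7), $x\le AB$ and $cB\le s\le AB$. The same bounds hold on $Q_{L-m}$ for any local solution in $Q_L$. In this range of $s$, and for $t\in[B/2,2B]$, lemma 1 gives

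$$c/B\le\varphi''\le A/B,\qquad0\le\partial_tC\le A/B. \tag{A.2}$$

Let $P_\varepsilon$ project onto the Fourier modes of the torus with $|\hat K|\le\varepsilon$. The set $\{|\hat K|\le\varepsilon\}$ has measure of order $\varepsilon$. It meets every line parallel to an axis in a bounded number of arcs, so the fraction of grid frequencies in it differs from its measure by $O(1/L)$. Thus

$$c\varepsilon N\le\operatorname{rank}P_\varepsilon\le A\varepsilon N\qquad(A/L\le\varepsilon\le1). \tag{A.3}$$

*Step 1: $\lambda$ is Lipschitz.* Let $\Delta$ denote differences between two sets of clipped data. By (A.2), $\Delta\rho=a\,\Delta s+e$, where $a_i$ is of order $1/B$ and $|e_i|\le A|\Delta y_i|/B$. The KKT conditions give $\langle\Delta\rho,\Delta s\rangle\le0$, that is,

$$\sum_i(\Delta\rho_i)^2/a_i\le\sum_ie_i\,\Delta\rho_i/a_i.$$

Hence $\|\Delta\lambda\|\le\|\Delta\rho\|\le A\|\Delta y\|/B$. So $\lambda$ is a $B^{-1/2+o(1)}$-Lipschitz function of $g$.

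*Step 2: the mean of $\lambda$.* Let $u=s-\tilde y$. By (A.2), $\rho_i$ equals $u_i$ times a positive factor of order $1/B$. For $\varepsilon<1$ in the range of (A.3), $\mathbb E\|P_\varepsilon\tilde y\|^2$ is of order $B\varepsilon N$, whereas $\|P_\varepsilon s\|^2\le A\varepsilon^2B^2N$. Taking $\varepsilon=\theta/B$ with a small constant $\theta$ gives

$$\mathbb E\|u\|^2\ge(c\theta-A\theta^2)N=c_1N,\qquad c_1>0.$$

Now take $\varepsilon=\theta'/B$, and let $z$ be the solution of $Hz=\tilde y-P_\varepsilon\tilde y$ with $P_\varepsilon z=0$. Since $\langle\lambda,x\rangle=0$,

$$\|\lambda\|_1\|z\|_\infty\ge\langle\lambda,x-z\rangle=\langle\rho,u+P_\varepsilon\tilde y\rangle\ge\frac{c\|u\|^2-A\|P_\varepsilon\tilde y\|^2}B.$$

For a small enough constant $\theta'$, the expectation of the right-hand side is at least $cN/B$.

The vector $z-\beta$ is the convolution of $\tilde y-\beta$ with a kernel of squared norm $N^{-1}\sum_{|\hat K|>\varepsilon}\hat K^{-2}$. By (A.3) and a dyadic decomposition, this is at most $AB$. Hoeffding's inequality gives $\|z\|_\infty\le B^{1+o(1)}$, except with probability smaller than any power of $1/B$. Moreover, $\|\lambda\|_1\|z\|_\infty$ is always bounded by a power of $B$. By translation invariance we conclude that

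$$\bar\lambda:=\mathbb E\lambda_k\ge B^{-2-o(1)}. \tag{A.4}$$

*Step 3: a spectral gap.* We use two known inequalities, in which $g,g'$ are independent standard Gaussian vectors.

- The Maurey–Pisier inequality [14]: for a Lipschitz map $\lambda$ and a convex function $\Xi$, $\mathbb E\,\Xi(\lambda(g)-\mathbb E\lambda)\le\mathbb E\,\Xi(\frac\pi2\nabla\lambda(g)g')$.
- The bound for Gaussian matrix series [21]: for symmetric $N\times N$ matrices $Z_k$, $\mathbb E\|\sum_kg'_kZ_k\|\le(2\ln(2N)\|\sum_kZ_k^2\|)^{1/2}$.

Put

$$\varepsilon=B^{-3-\eta/2},\qquad T=(H^TH+\varepsilon^2I)^{-1/2},\qquad Y=T\operatorname{diag}(\lambda-\bar\lambda)\,T.$$

Given $g$, the vector $\nabla\lambda(g)g'$ is centred Gaussian, with covariance at most $B^{-1+o(1)}I$ by step 1. The first inequality and Jensen's inequality therefore give

$$\mathbb E\|Y\|\le B^{-1/2+o(1)}\,\mathbb E\|T\operatorname{diag}(g')T\|.$$

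Let $Z_k$ be the outer product of the $k$th column of $T$ with itself. Then $\sum_kZ_k^2=(T^2)_{00}T^2$. By (A.3), $(T^2)_{00}\le A/\varepsilon$, and clearly $\|T^2\|\le\varepsilon^{-2}$. The second inequality gives $\mathbb E\|Y\|\le B^{-1/2+o(1)}\varepsilon^{-3/2}$.

Let $\tau=\varepsilon^2/\bar\lambda$. By (A.4), $\tau\le1$ for large $B$, and $\tau\,\mathbb E\|Y\|\le B^{-\eta/4+o(1)}$. Since

$$T(H^TH+\tau\operatorname{diag}\lambda)T=I+\tau Y,$$

with probability tending to one we have

$$\|Hf\|^2+\sum_k\lambda_kf_k^2\ge\tfrac12\varepsilon^2\|f\|^2\quad\text{for all }f. \tag{A.5}$$

*Step 4: conclusion.* The periodic extension of $x$ is a local solution in $Q_{L-m}$. Let $x'$ be any local solution in $Q_L$, let $v=x-x'$, and put

$$\chi_k=(e^{-\alpha|k|}-e^{-\alpha L/2})_+,\qquad0<\alpha\le1.$$

Then $\delta_k\le A\alpha(\chi_k+e^{-\alpha L/2})$. Apply lemma 3, using (A.2) and $|v|\le AB$, and then apply (A.5) to $f=\chi v$. The result is

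$$\varepsilon^2\|\chi v\|^2\le A\alpha^2\big(\|\chi v\|^2+B^2Ne^{-\alpha L}\big).$$

Choose $\alpha=c\varepsilon$ with $c$ small. Then $\alpha L\ge cB^{\eta/2}$ and $|v_0|\le AB\sqrt N\,e^{-\alpha L/2}$. This holds simultaneously for all $x'$, so $\Omega_L(0)\le\exp(-B^{\eta/4})$ for large $B$. □
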